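\documentclass[preprint,authoryear]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\tw}{\tilde{w}}
\DeclareMathOperator{\lexmin}{lexmin}
\DeclareMathOperator{\lexmax}{lexmax}

\begin{document}

\begin{frontmatter}
\title{Multi-objective Ordinal Matroid Optimization\\ without Matroid Intersection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matroid problems with one sum objective and one ordinal objective can be solved in polynomial time when the number of categories is fixed. Klamroth, Stiglmayr and Sudhoff proved this by a reduction to weighted matroid intersection.

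We give a short proof that uses only the matroid axioms and linear programming duality. It shows that it is enough to grow independent sets one element at a time, keeping the cheapest set for each vector of category counts. For $n$ elements, rank $r$ and $K$ categories, this yields the non-dominated set with $\bigo(nr^K)$ independence tests. The argument covers ordinal dominance, both lexicographic variants, and several ordinal objectives.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A matroid problem with two sum objectives may have exponentially many non-dominated outcome vectors, even in the case of spanning trees \citep{HR94}. The situation changes if the second objective is ordinal, that is, if it merely sorts the elements into $K$ ordered categories. For example, each link of a network may have a price and be rated as reliable, doubtful or fragile. Objectives of this kind were studied for shortest paths by \citet{Sch20}.

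For matroids of rank $r$ and fixed $K$, the main result of \citet{KSS21} states that the non-dominated set has $\bigo(r^{K-1})$ elements and can be computed in polynomial time. They prescribe the number of elements from each category in all possible ways, find a cheapest basis for each choice by weighted matroid intersection, and discard dominated outcomes. The difficulty lies in the second step. Its standard justification involves exchange graphs, two lemmas on matchings in these graphs, a negative cycle criterion and shortest augmenting paths, see \citet[Chapters~39 and~41]{Schrijver03}. Specialized algorithms for this step are due to \citet{BCG88} and \citet{FS89}. For two categories, single swaps suffice \citep{GT84,Gus84,GKS21}. More recently, \citet{FIN25} combined an $\mathrm{M}^\natural$-convex objective with a lexicographic one, using valuated matroid intersection.

In this paper we retain the counting and filtering steps of \citet{KSS21} and replace matroid intersection by one observation. Once ties are broken consistently, \emph{every non-empty independent set that is cheapest for its category counts has an element whose removal leaves another such set}. All these sets can thus be built from the empty set without ever exchanging an element.

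The tools behind this observation are classical. We use the optimality property of greedy solutions \citep{Rado57,Gale68}, which we reprove, and the alternating cycle argument known from the bipartite matching polytope \citep[Chapter~18]{Schrijver03}. We also shift all weights within a category by a common amount. This Lagrangian idea appears in \citet{Gus84} and \citet{FS89}, and is a special form of the weight splitting of \citet{Frank81}. The observation could be deduced from Frank's theorem or from discrete convex analysis \citep{Murota03}. Our contribution is a direct proof that needs neither, together with the resulting recursion, for which we know no earlier reference.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:ordinal} contains the one lemma on matroids that we need. The main theorem is stated in Section~\ref{sec:multi} and proved in Section~\ref{sec:dp}. We conclude in Section~\ref{sec:concl}.

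\section{Preliminaries}\label{sec:prelim}

\subsection{Matroid Theory}

A \emph{matroid} $\M=(E,\I)$ consists of a finite set $E=\{e_1,\dots,e_n\}$ and a non-empty family $\I\subseteq 2^E$ of \emph{independent sets} that is closed under taking subsets and satisfies
\begin{equation}\label{eq:aug}
 I,J\in\I,\ |I|<|J| \implies I+e\in\I \text{ for some } e\in J\setminus I.
\end{equation}
Here $I+e$ stands for $I\cup\{e\}$, and similarly $I-e$ for $I\setminus\{e\}$. Let $\I_k$ be the family of independent sets of cardinality $k$. The \emph{rank} $r$ is the largest $k$ with $\I_k\neq\emptyset$, and $\X\coloneqq\I_r$ is the set of \emph{bases}. We assume that $r\geq1$ and, like \citet{KSS21}, that independence can be tested in polynomial time.

\subsection{Multi-objective Optimization}

Each element $e$ has a weight $w(e)\in\Z$ and a category $o(e)\in\{1,\dots,K\}$, where smaller categories are better. For $S\subseteq E$ we write $w(S)\coloneqq\sum_{e\in S}w(e)$, and likewise for other weight functions. The \emph{counting vector} $c(S)\in\Z^K$ has the components $c_i(S)\coloneqq|\{e\in S\colon o(e)=i\}|$.

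\paragraph{Ordinal Optimality}
The vector $o(B)$ lists the categories of the $r$ elements of a basis $B$ in non-decreasing order. It is minimized with respect to the component-wise order.

\paragraph{Lexicographic Optimality}
Alternatively, $c^{\max}(B)\coloneqq c(B)$ is maximized lexicographically, or $c^{\min}(B)\coloneqq(c_K(B),\dots,c_1(B))$ is minimized lexicographically. Each of $o(B)$, $c^{\max}(B)$ and $c^{\min}(B)$ determines the other two.

\paragraph{Combined Orderings}
The \emph{outcome vector} of a basis collects its objective values. It \emph{dominates} a different outcome vector if it is at least as good in every objective. The outcome vectors dominated by no other one form the \emph{non-dominated set}, and the bases attaining them are \emph{efficient}.

\subsection{Linear Programming}\label{sec:lp}

We use duality in the following form \citep[Sections~7.4 and~7.9]{Schrijver86}. If $x$ is an optimal solution of $\min\{d^\top x\colon Px=u,\ x\geq0\}$, then there is a vector $\lambda$ such that $d_j-\lambda^\top P_j\geq0$ for every column $P_j$ of $P$, with equality whenever $x_j>0$. This is the only result that we use without proof.

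\section{Ordinal Matroid Optimization}\label{sec:ordinal}

We first recall that a cheapest independent set of given cardinality is cheapest in every position.

\begin{lem}[\citealp{Rado57,Gale68}]\label{lem:greedy}
Let $v\colon E\to\R$ and $1\leq k\leq r$, and let $A=\{a_1,\dots,a_k\}$ minimize $v$ over $\I_k$. Let $\{b_1,\dots,b_\ell\}\in\I_\ell$ with $\ell\leq k$, where both sets are listed by non-decreasing $v$. Then $v(a_j)\leq v(b_j)$ for all $j\leq\ell$. In particular:
\begin{itemize}
\item[(a)] For each $t\in\R$, all minimizers of $v$ over $\I_k$ have the same number of elements in the \emph{level} $\{e\in E\colon v(e)=t\}$.
\item[(b)] The set $A-a_k$ minimizes $v$ over $\I_{k-1}$.
\end{itemize}
\end{lem}

\begin{proof}
Using \eqref{eq:aug}, extend $\{a_1,\dots,a_{j-1}\}$ by some $b\in\{b_1,\dots,b_j\}$, and then by elements of $A$ up to cardinality $k$. The resulting independent set is $(A-a_i)+b$ for some $i\geq j$. Since $A$ is a minimizer,
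\[
 v(a_j)\leq v(a_i)\leq v(b)\leq v(b_j).
\]
For (a), apply this inequality to two minimizers in both directions. For (b), take $\ell=k-1$ and sum over $j$.
\end{proof}

The lemma already gives the result of \citet[Section~3]{KSS21} on problems without a sum objective. We note it in passing, as it is not needed later.

\begin{cor}
Minimizing $o$, lexicographically maximizing $c^{\max}$ and lexicographically minimizing $c^{\min}$ over $\X$ lead to the same efficient bases. Each of these problems has exactly one non-dominated outcome vector.
\end{cor}

\begin{proof}
With $v(e)\coloneqq o(e)$ and $k=\ell=r$, Lemma~\ref{lem:greedy} gives a basis $A$ such that $o(A)\leq o(B)$ component-wise for all $B\in\X$. For each $i$, the basis $A$ thus has at least as many elements as $B$ in the categories $1,\dots,i$, and at most as many in the categories $i,\dots,K$. Hence $A$ is at least as good as $B$ in all three orderings, and in each case $B$ is efficient if and only if $c(B)=c(A)$.
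\end{proof}

\section{Multi-objective Matroid Optimization}\label{sec:multi}

Adding the sum objective leads to the three problems of \citet{KSS21}, whose names we keep:
\begin{align}
 &\min\ w(B), && \min\ o(B) && \text{s.\,t. } B\in\X, \tag{MMPO}\label{p:o}\\
 &\min\ w(B), && \lexmax\ c^{\max}(B) && \text{s.\,t. } B\in\X, \tag{MMPCmax}\label{p:max}\\
 &\min\ w(B), && \lexmin\ c^{\min}(B) && \text{s.\,t. } B\in\X. \tag{MMPCmin}\label{p:min}
\end{align}
Let $N\coloneqq\binom{r+K-1}{K-1}$ be the number of non-negative vectors in $\Z^K$ with sum $r$. The following is the main result of \citet[Section~5]{KSS21}, with an explicit bound on the number of independence tests added.

\begin{theorem}\label{thm:main}
Each of the problems \eqref{p:o}, \eqref{p:max} and \eqref{p:min} has at most $N$ non-dominated outcome vectors. All of them, with one efficient basis each, are obtained by filtering a list of at most $N$ bases. This list can be computed with at most $nrN/K$ independence tests and polynomial additional work per test. For fixed $K$, the non-dominated sets thus have cardinality $\bigo(r^{K-1})$ and can be computed in polynomial time.
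\end{theorem}

The original method solves one weighted matroid intersection problem for each of the $N$ counting vectors. Here this is replaced by at most $nr/K$ independence tests per vector, on average.

\section{Dynamic Programming for Ordinal Constraints}\label{sec:dp}

\subsection{Count-optimal Sets}

We break ties by the usual perturbation $\tw(e_j)\coloneqq 2^nw(e_j)+2^{j-1}$. Division of $\tw(S)$ by $2^n$ gives the quotient $w(S)$ and a remainder whose binary digits encode $S$. Hence $\tw(S)\leq\tw(T)$ implies $w(S)\leq w(T)$, and
\begin{equation}\label{eq:distinct}
 \tw(S)\neq\tw(T)\quad\text{for all distinct } S,T\subseteq E.
\end{equation}
We call $I\in\I$ \emph{count-optimal} if it minimizes $\tw$ among the independent sets with counting vector $c(I)$. By \eqref{eq:distinct}, each counting vector that occurs in $\I$ belongs to exactly one count-optimal set.

\begin{lem}\label{lem:remove}
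Every non-empty count-optimal set $I$ has an element $e$ such that $I-e$ is count-optimal.
\end{lem}

\begin{proof}
Let $k\coloneqq|I|$ and consider the linear program
\[
 \min\Bigl\{\,\sum_{A\in\I_k}x_A\,\tw(A)\ \colon\ \sum_{A\in\I_k}x_A\,c(A)=c(I),\ x\geq0\Bigr\}.
\]
Setting $x_I=1$ and all other variables to zero is feasible, and adding the $K$ equations gives $\sum_Ax_A=1$. So there is an optimal solution $x$. Take $\lambda\in\R^K$ as in Section~\ref{sec:lp} and put $v(e)\coloneqq\tw(e)-\lambda_{o(e)}$, so that
\begin{equation}\label{eq:shift}
 v(S)=\tw(S)-\lambda^\top c(S)\quad\text{for all } S\subseteq E.
\end{equation}
Then $v(A)\geq0$ for all $A\in\I_k$, with equality if $x_A>0$. Thus every set $A$ with $x_A>0$ minimizes $v$ over $\I_k$.

We claim that the numbers $y_e\coloneqq\sum_{A\ni e}x_A\in[0,1]$ are integers. Their sum over category $i$ is the integer $c_i(I)$. Their sum over a level $F$ of $v$ is $\sum_Ax_A|A\cap F|$, which is an integer by Lemma~\ref{lem:greedy}(a). Form a bipartite multigraph with the categories on one side and the levels on the other, in which each element $e$ with $0<y_e<1$ is an edge joining its category to its level. As all the above sums are integers, no vertex has degree one. If there is an edge at all, there is therefore an even cycle, possibly of length two. Assign its edges alternately to $S$ and $T$. Each vertex of the cycle meets one edge of $S$ and one of $T$, so $c(S)=c(T)$ and $v(S)=v(T)$. Now \eqref{eq:shift} gives $\tw(S)=\tw(T)$, contrary to \eqref{eq:distinct}. This proves the claim.

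It follows that $A\coloneqq\{e\colon y_e=1\}$ is the only set with $x_A>0$. Feasibility and optimality of $x$ give $c(A)=c(I)$ and $\tw(A)\leq\tw(I)$, so $A=I$. Hence $I$ minimizes $v$ over $\I_k$. By Lemma~\ref{lem:greedy}(b), there is an $e\in I$ such that $I-e$ minimizes $v$ over $\I_{k-1}$. Since $v$ and $\tw$ differ by a constant on the sets with counting vector $c(I-e)$, the set $I-e$ is count-optimal.
\end{proof}

\subsection{Algorithmic Consequences}

Lemma~\ref{lem:remove} leads directly to Algorithm~\ref{alg:dp}. The algorithm tries all one-element extensions, so it never has to solve the linear program or find $\lambda$.

\begin{algorithm}[ht]
\caption{Dynamic Programming for Ordinal Constraints}\label{alg:dp}
\KwIn{Matroid $\M=(E,\I)$ of rank $r$, weights $w$, categories $o$}
\KwOut{Non-dominated set of \eqref{p:o}, \eqref{p:max} or \eqref{p:min}}
$\LL_0\coloneqq\{\emptyset\}$\;
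\For{$k=1,\dots,r$}{
 $\LL_k\coloneqq\{I+e\colon I\in\LL_{k-1},\ e\in E\setminus I,\ I+e\in\I\}$\;
 For each counting vector, keep in $\LL_k$ only the set of least weight $\tw$\;
}
\Return the outcome vectors that are non-dominated within $\LL_r$, with their bases\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show by induction that, after line~4, $\LL_k$ consists of the count-optimal sets of cardinality $k$. This holds for $\LL_0$. If it holds for $\LL_{k-1}$, then by Lemma~\ref{lem:remove} line~3 generates every count-optimal set of cardinality $k$, and line~4 deletes exactly the other sets.

In particular $|\LL_r|\leq N$, and for every basis $B$ there is a basis $B'\in\LL_r$ with $c(B')=c(B)$ and $w(B')\leq w(B)$. In all three problems, the outcome vector of $B'$ equals or dominates that of $B$. So every non-dominated outcome vector is attained in $\LL_r$, and every dominated one is dominated by one attained in $\LL_r$. Hence the output is correct.

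The lists $\LL_0,\dots,\LL_{r-1}$ contain at most one set for each non-negative vector in $\Z^K$ with sum at most $r-1$. There are $\binom{r+K-1}{K}=rN/K$ such vectors, and each set causes at most $n$ independence tests. Each successful test is followed by computing $c$ and $\tw$ for the new set and comparing it with the best set stored for its counting vector. This takes polynomial time, since the perturbation lengthens the weights by only $\bigo(n)$ bits. The final filtering needs at most $N^2$ comparisons of outcome vectors.
\end{proof}

The consistent treatment of ties is needed in the algorithm as well as in the proof.

\begin{example}
Consider the graphic matroid of a path with three pairs of parallel edges $\{a_i,b_i\}$, $i=1,2,3$. Let $w\equiv0$, let $o(a_i)=i$, and let $b_1,b_2,b_3$ have the categories $2,3,1$. With arbitrary tie-breaking, one could keep $\{a_1\}$, $\{a_2\}$, $\{a_3\}$ in the first iteration. In the second, one could keep $\{a_1,b_2\}$, $\{a_2,b_3\}$, $\{a_3,b_1\}$ for the counting vectors $(1,0,1)$, $(1,1,0)$, $(0,1,1)$. None of these sets extends to a basis with counting vector $(1,1,1)$, although $\{a_1,a_2,a_3\}$ is such a basis.
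\end{example}

\subsection{Problems with Several Ordinal Objective Functions}

Now let $p$ ordinal objectives $o^1,\dots,o^p$ with $K_1,\dots,K_p$ categories be given in addition to $w$. Each may be evaluated in any of the three orderings.

\begin{cor}\label{cor:several}
Let $p$ and $K_1,\dots,K_p$ be fixed, and put $K\coloneqq K_1\cdots K_p$. Then the non-dominated set has cardinality $\bigo(r^{K-1})$ and can be computed in polynomial time.
\end{cor}

\begin{proof}
Regard the tuple $(o^1(e),\dots,o^p(e))$ as the category of $e$. The counting vector for these $K$ categories determines all objective values other than $w$. No further property of these objectives was used in the proof of Theorem~\ref{thm:main}.
\end{proof}

This gives the polynomial solvability asserted in Section~5.4 of the preprint of \citet{KSS21}. That section also states that $\bigo(p\,r^{\max_iK_i-1})$ subproblems, each returning one set, are sufficient. However, the category classes of different objectives overlap and need not define a partition matroid. The following example shows that this smaller bound cannot hold.

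\begin{example}
Let $p=K_1=K_2=2$, and take a path with $r=2m$ pairs of parallel edges. In each pair, one edge has weight $1$ and categories $(1,1)$. The other has weight $0$, with categories $(2,1)$ in the first $m$ pairs and $(1,2)$ in the last $m$ pairs. Suppose that a basis uses $s$ edges of weight $0$ from the first half and $t$ from the second. It then has weight $2m-s-t$, with $s$ bad elements for $o^1$ and $t$ bad elements for $o^2$. No two of these $(m+1)^2$ outcome vectors are comparable, so the non-dominated set grows quadratically in $r$.
\end{example}

\section{Conclusion}\label{sec:concl}

The polynomial solvability of matroid problems with one sum objective and ordinal objectives rests on a single fact: every non-empty count-optimal set extends a count-optimal set by one element. This follows from the greedy property, duality for a linear program with $K$ equations, and one alternating cycle. The resulting algorithm only adds elements and compares weights.

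The algorithm visits all attainable counting vectors, including those that lead only to dominated bases. It would be useful to find equally simple rules for discarding such vectors early, especially for the lexicographic problems.

\end{document}
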